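\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{fact}[theorem]{\sc Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip\medskip}

\title{Fixed-Radius Bird Flocking in Three Dimensions\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a fixed number of birds in ${\mathbb R}^3$, each of which
repeatedly adopts the average velocity of the birds within unit distance,
can simulate a universal machine. It is therefore undecidable, from
rational initial data, whether a flock reaches consensus, stays connected,
or settles on a fixed network. When the network does settle, the time it
takes has no computable bound. The model is discrete-time, with no
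hysteresis or speed normalization. Our initial configurations are exactly
tuned and place several birds at the same point.
\end{abstract}

\section{Introduction}\label{introduction}

We prove that no algorithm can predict the outcome of one of the simplest
models of flocking. Place $n$ birds in ${\mathbb R}^3$, and write $z_i(t)$
and $v_i(t)$ for the position and velocity of bird $i$ at time
$t=0,1,\ldots$. The network $G_t$ joins two birds when their distance is at
most~1. If $N_i(t)$ is the set of neighbors of $i$, itself included, then
\begin{equation}\label{model}
v_i(t+1)=\frac{1}{|N_i(t)|}\sum_{j\in N_i(t)} v_j(t),
\qquad z_i(t+1)=z_i(t)+v_i(t+1).
\end{equation}
This is the flocking model of~\cite[\S2.4]{chazEnergy} with the equal
weights of Vicsek et al.~\cite{vicsek}. Since $G_t$ is undirected, each
coordinate of the velocities evolves as a bidirectional agreement system.
Chazelle's bound on the total $s$-energy~\cite[Theorem~1.1]{chazEnergy}
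then gives the following.

\begin{fact}\label{energy}
For any $n$ and $0<s\leq 1$, there is a constant $C(n,s)$ such that every
solution of~(\ref{model}) satisfies
$$
E(s)=\sum_{t\geq 0}\,\sum_{(i,j)\in G_t}\|v_i(t)-v_j(t)\|^s
\leq C(n,s)\,\max_i\|v_i(0)\|^s .
$$
\end{fact}

The case $s=1$ implies that every velocity has a limit. The birds reach
{\em consensus} if these limits are all the same. The network
{\em converges} if $G_t$ is constant from some time on, and the first such
time is the {\em settling time}. The energy limits how much averaging can
take place, but it leaves two questions open: which flocks reach consensus,
and how long must one wait to see the final network? We show that neither
has a computable answer (\S\ref{predicting}, \S\ref{settling}). We also
determine the exact degree of unsolvability of the first
question~(\S\ref{computable}).

\subsection{Flocking Dynamics}

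\paragraph{Conditions for consensus.}
Jadbabaie, Lin, and Morse~\cite{JLM} proved consensus under the hypothesis
that the networks are jointly connected over recurring time intervals; see
also~\cite{HendrickxB,Moreau}. That hypothesis concerns the entire orbit,
and much later work has sought conditions on the initial data instead.
Cucker and Smale~\cite{CS} obtained some for interactions of unlimited
range. With a finite range, sufficient conditions are known for large
random flocks~\cite{ChenLiu,TangGuo}. Our result implies that,
for~(\ref{model}), no effectively checkable condition is both necessary
and sufficient.

\paragraph{Convergence bounds.}
Chazelle~\cite{chazFlock} bounded the settling time by a tower-of-twos of
height $O(\log n)$ and proved a matching lower bound. His upper bound
assumes a {\em hysteresis rule}, which forbids an edge to break when its
length changes by less than some tiny fixed amount. He justified the rule
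with an example in which, without it, the birds alternate forever between
one flock and two. Sharper estimates of the $s$-energy have since improved
the bounds on network switches and relaxation
times~\cite{chazSharp,CK22,CK24}. The example leaves open whether flocking
without hysteresis merely adds some harmless flickering to an otherwise
predictable system. We show that the flickering can carry out any
computation and then decide whether the flock breaks apart.

\paragraph{Computation by multiagent systems.}
Piecewise-linear maps can simulate Turing machines~\cite{KCG,Moore}. The
result closest to ours is Chazelle's extension of this fact to
{\em influence systems}~\cite{chazInfluence}. There, each agent selects its
neighbors and weights by its own decision procedure and communication may
be one-way, so the program can be written into the rules.
In~(\ref{model}), all birds follow the same parameter-free rule and all
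influence is mutual. The program must be encoded in the initial positions
and velocities.

\subsection{A Universal Flock}

A {\em two-counter machine} is a finite program acting on two nonnegative
integers, whose initial values form the input. Apart from {\em halt}, its
instructions are of two kinds: add 1 to a counter and jump; or jump to one
place if a counter is zero, and otherwise subtract 1 and jump to another.
We assume that the first instruction is not {\em halt}.
By a theorem of Minsky~\cite{Minsky}, there is a two-counter machine whose
set of halting inputs is complete among the recursively enumerable sets. We
call such a machine {\em universal}. Our main result is proved
in~\S\ref{Proofs}.

\begin{theorem}\label{main}
For any two-counter machine ${\mathcal M}$, there are an integer $n_0$ and
an algorithm with the following property. Given $n\geq n_0$ and an input
for ${\mathcal M}$, the algorithm outputs rational initial positions (not
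all distinct) and velocities for $n$ birds in ${\mathbb R}^3$ such that,
under~(\ref{model}):
\begin{itemize}
\item[(i)]
If ${\mathcal M}$ runs forever, then $G_t$ is connected and
$G_{t+1}\neq G_t$ for all $t$. The birds stay within distance $2$ of the
origin, and all velocities tend to $0$.
\item[(ii)]
If ${\mathcal M}$ halts after executing $T_0$ counter instructions, then
the network converges, with settling time at least $T_0$, to a graph with
three connected components. These have three distinct limit velocities.
\end{itemize}
The initial speeds can be made smaller than any given positive rational.
\end{theorem}

Some comments on the scope of the theorem are in order.

\begin{itemize}
\item
The number of birds does not depend on the input or on the memory that the
machine uses. It is very large, and we have not tried to reduce it. One
instruction takes at most 18 time steps.
\item
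By Fact~\ref{energy}, an infinite computation can be carried out with an
arbitrarily small total $s$-energy. Only relative velocities matter, so the
flock may also be given any common cruising velocity.
\item
The construction relies on exact cancellations and on coincident birds,
which the model permits. We make no claim about generic initial conditions,
about flocks whose birds are required to occupy distinct points, or about
dimensions 1 and 2.
\end{itemize}

\section{Applications}

In the first two applications we apply Theorem~\ref{main} to a universal
machine. They hold in ${\mathbb R}^d$ for any $d\geq 3$, since a flock can
be confined to a three-dimensional subspace.

\subsection{Predicting Consensus}\label{predicting}

\begin{theorem}\label{undecidable}
Fix any sufficiently large $n$. Given rational initial positions (not
necessarily distinct) and velocities for $n$ birds obeying~(\ref{model}) in
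${\mathbb R}^3$, each of the following properties is undecidable:
(a) the birds reach consensus;
(b) the diameter of the flock stays bounded;
(c) $G_t$ is connected for every $t$;
(d) $\bigcup_{t'\geq t}G_{t'}$ is connected for every $t$;
(e) the network converges.
\end{theorem}

\proof
In case (i) of Theorem~\ref{main}, properties (a)--(d) hold and (e) fails.
In case (ii), (a)--(d) fail and (e) holds.
\proofend

The same argument covers any connectivity hypothesis that follows from (c)
and implies (d), such as the joint connectivity of~\cite{JLM}.

\subsection{The Time to Steady State}\label{settling}

\begin{theorem}\label{time}
Consider the flocks of $n$ birds obeying~(\ref{model}) in ${\mathbb R}^3$
whose network converges and whose initial coordinates are rationals of at
most $\log_2 n$ bits, coincident birds being allowed. No computable
function of $n$ bounds their settling time. Likewise, for any fixed large
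$n$, no computable function of the input bit length bounds the finite
settling times.
\end{theorem}

\proof
The proof of Theorem~\ref{main} puts the $n-n_0$ surplus birds at rest at
one fixed point and leaves the others unchanged. Given an input for the
machine, we can therefore choose $n$ so that all coordinates have at most
$\log_2 n$ bits. By (ii), a computable bound of either kind would bound the
running time of the machine whenever it halts. This would solve its halting
problem.
\proofend

Thus the tower-of-twos bound of~\cite{chazFlock}, which is restated
in~\cite[Theorem~2.4]{chazEnergy}, depends on hysteresis in an essential
way. Without the rule, it fails even among the flocks whose network
converges.

\subsection{What Can Be Computed}\label{computable}

\begin{theorem}\label{upper}
For rational initial data, the limit velocities of~(\ref{model}) can be
computed to any prescribed accuracy, and the initial data that do not lead
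to consensus form a recursively enumerable set. For any fixed large $n$,
the consensus problem of Theorem~\ref{undecidable} is
$\Pi^0_1$-complete.
\end{theorem}

\proof
Say that a partition of the birds {\em scatters} at time $t$ if, for any two
distinct classes $S,S'$, there is a rational vector $u$ with $\|u\|\leq 1$
such that
$$
u\cdot(z_i(t)-z_j(t))>1\quad\text{and}\quad u\cdot(v_i(t)-v_j(t))>0
\qquad (i\in S,\ j\in S').
$$
In that case no edge joins two classes, so the convex hull of the
velocities in a class cannot grow. The partition then scatters at time
$t+1$ with the same vectors $u$, and hence forever. It follows that each
limit velocity lies in the hull of its class at time $t$, and that birds in
different classes have different limits.

Conversely, the partition of the birds by limit velocity scatters at all
large times, and the hull of each of its classes shrinks to a point. We can
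thus search through all times, partitions, and vectors $u$. The search
finds a scattering partition with two or more classes if and only if
consensus fails, and it always finds one whose hulls are as small as we
wish. Completeness follows from Theorem~\ref{main}.
\proofend

\section{The Proofs}\label{Proofs}

Theorem~\ref{main} is proved in four stages. We replace the counters by
registers that stay close to~1 (\S\ref{registers}), and we simulate the
resulting machine by a recurrence called a polling system
(\S\ref{polling}). We then build a flock (\S\ref{rest}) and show that its
motion obeys the recurrence (\S\ref{motion}).

\paragraph{The idea behind the proof.}
Averaging destroys information, and a bird cannot observe another one
without disturbing it. We deal with both problems by arranging the moving
birds in mirror-image pairs with opposite velocities. A bird adjacent to
both members of a pair receives no net velocity from them. It feels them
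only in the denominator of~(\ref{model}). Signals are therefore passed by
changing degrees, which rescales velocities without mixing them.
Furthermore, the pairs that compute move only at every other step. A
contact carries information only at the moments when the sender's next
velocity is zero regardless of its degree. In this way an undirected edge
transmits in one direction.

The remaining difficulty is that all motion dies out. An edge can switch
forever only if its length tends to exactly~1, and yet the limit positions
are sums over the whole history of the computation. So we first prescribe
the displacements of the birds from their limit positions, as geometric
sequences with small bumps, and then solve for the degrees that produce
them. These degrees turn out to depend only on the finite control of the
machine, so finitely many contacts can supply them.

Several ingredients have precedents. Mirror images are used
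in~\cite{chazEnergy} to hold an agent in place. Negated copies and a
steadily shrinking scale appear in the simulation of~\cite{chazInfluence}.
Fluctuating degrees are known to slow down equal-weight
averaging~\cite{OT}. Solving for the control from a prescribed output is
the method of flatness~\cite{FLMR}. Counters are stored as irrational
rotations in~\cite{AW}.

\subsection{Registers}\label{registers}

Let $L\geq 4$ be an even integer, to be fixed later, and put
$\alpha=(L+1)/L$ and $\omega=L/(L-1)$, so that $1<\alpha<\omega$. We
represent a counter value $c\geq 0$ by the unique number in $[1,\omega)$ of
the form $\alpha^c\omega^{-b}$ with $b$ an integer. Since $L+1$ is coprime
to both $L$ and $L-1$, this number is 1 if and only if $c=0$.

A {\em register machine} has two rational registers and finitely many
states. Each nonhalting state $q$ names one register, denoted by $\rho_q$,
a multiplier in $\{1,\omega,1/\alpha,\alpha/\omega\}$, and a {\em tie sign}
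$\tau(q)=\pm1$. It has two outgoing {\em transitions}, $(q,+)$ and $(q,-)$.
A step in state $q$ multiplies $\rho_q$ by the multiplier. The machine then
follows $(q,+)$ if the result exceeds~1, $(q,-)$ if it is less than~1, and
$(q,\tau(q))$ if it equals~1.

We translate ${\mathcal M}$ as follows. A zero test is a state with
multiplier 1 and tie sign $-1$. To add or subtract 1, we multiply by
$\alpha/\omega$ or $1/\alpha$ respectively, with tie sign $+1$. If the
result is less than 1, we pass through one more state, which multiplies by
$\omega$. This returns the register to $[1,\omega)$. Each instruction takes
between one and three steps, the registers stay in $[1/\omega,\omega]$, and
the number of states does not depend on $L$.

Fix an input. In step $\ell=0,1,\ldots$, let $q_\ell$ be the state, $f_\ell$
the transition followed, and $\rho_q(\ell)$ the value of register $\rho_q$
after that step's multiplication. If the machine halts, let $T$ be its last
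step, so that $f_T$ enters the halting state. Note that $T_0\leq T+1$. Let
$H$ bound the numerators and denominators of the registers in step $0$.
Those of the multipliers are at most $L^2$, so
\begin{equation}\label{separation}
\rho_q(\ell)=1\qquad\text{or}\qquad
|\rho_q(\ell)^{\pm1}-1|\geq \frac{1}{HL^{2\ell}}\, .
\end{equation}

\subsection{Polling Systems}\label{polling}

A {\em polling system} is a finite directed graph without parallel arcs.
Its nodes, called {\em cells}, are of type X or Y. Both types occur, and
each arc joins cells of different types. Each cell $j$ has a {\em bias}
$b_j$, and each arc $e$ has a {\em weight} $w_e$ and a {\em threshold}
$g_e$. There is also a parameter $\sigma>0$, and we write
$\lambda=\sigma^2$. All these numbers are rational. With $B$ the total
number of cells and arcs, we require that
\begin{equation}\label{admissible}
\sigma\leq\frac{1}{100B},\qquad w_e\geq 8B\sigma^3,\qquad
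\sum_e w_e\leq 0.1,\qquad b_j,\,g_e\in[0.9,1.1].
\end{equation}

A {\em run} gives each cell $i$ a rational {\em level} $x_i(k)$ in each
{\em round} $k\geq-2$. It also gives each arc a rational {\em offset}
$\beta_e$, where $\sum_e|\beta_e|\leq 0.1$ and $\beta_e=0$ on the arcs out
of X-cells. For a cell $j$ and an arc $e=(i,j)$, put
\begin{equation}\label{tilde}
\tilde x_j(k)=\frac{x_j(k)-\lambda x_j(k-1)}{1-\lambda},
\qquad x_e(k)=x_i(k)+\beta_e\lambda^{k+2}.
\end{equation}
The {\em gap} of $e$ in round $k\geq0$ is
$$
\Gamma_e(k)=
\begin{cases}
\, x_e(k)-g_e\,\tilde x_j(k) &\text{if $j$ is a Y-cell;}\\
\, g_e\,\tilde x_j(k)-x_e(k-1) &\text{if $j$ is an X-cell.}
\end{cases}
$$
The arc is {\em closed} if its gap is negative and {\em open} otherwise.
The {\em load} $D_j(k)$ is $b_j$ plus the total weight of the closed arcs
into $j$. A run must obey three rules, the last two in rounds $k\geq0$.

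\begin{itemize}
\item[]{\sc rule} 1:\ \ $x_j(k)$ and $\tilde x_j(k)$ lie in $[0.9,1.1]$.
\item[]{\sc rule} 2:\ \
$D_j(k)\,\bigl(\tilde x_j(k)-\lambda\tilde x_j(k+1)\bigr)
=x_j(k-1)-\lambda x_j(k)$.
\item[]{\sc rule} 3:\ \ $|\Gamma_e(k)|\geq\gamma\lambda^k$ for each arc $e$
into $j$.
\end{itemize}
Here $\gamma\in(0,1/2]$ is a rational constant, called the {\em margin} of
the run. Observe that the load demanded by rule~2 depends only on the
ratios $x_j(k-1):x_j(k):x_j(k+1)$.

We also need finite runs. A run that {\em crashes in round $K\geq 0$}
defines the X-levels up to round $K+2$ and the Y-levels up to round $K+1$.
Rules 2 and 3 hold for X-cells $j$ up to round $K+1$, and for Y-cells $j$
up to round $K$. Rule~1 holds with one exception:
\begin{equation}\label{crash}
x_j(K+1),\ \tilde x_j(K+1)\leq-100\qquad\text{for every Y-cell $j$.}
\end{equation}

\begin{lemma}\label{program}
There are a polling system and a number $\zeta>0$, depending only on
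${\mathcal M}$, such that the following holds whenever the thresholds are
replaced by rationals within $\zeta$ of them. For each input, the system
has an infinite run if ${\mathcal M}$ does not halt, and a run that crashes
in round $K=3T$ if it does. The margin, the offsets, and the levels in
rounds $k\leq0$ are computable from the input. In each round $k\geq 0$ (up
to $K$ in case of a crash), some arc out of an X-cell is closed.
\end{lemma}

\proof
For each transition $f$ and each {\em phase} $p\in\{0,1,2\}$, we create
cells $X_{f,p}$ and $Y_{f,p}$ of the indicated types. We add two Y-cells,
$Y_{\rm lo}$ and $Y_{\rm hi}$. Every X-cell has an arc to every Y-cell. The
cell $X_{f,p}$ receives three arcs: one from $Y_{\rm lo}$, one from
$Y_{\rm hi}$, and its {\em trigger}, from $Y_{f,p}$. This determines $B$,
and we set
$$
\eps=\frac1{100B},\qquad \eta=\frac{\eps}{100},\qquad
L=\frac{100}{\eta},\qquad \sigma=\frac1{LB},\qquad
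\zeta=\frac{\lambda\eps}{10}.
$$
The thresholds are $1+\eps/2$ on the arcs out of X-cells, $1-\eps/2$ out of
$Y_{\rm lo}$, $1+\lambda\eps/2$ out of $Y_{\rm hi}$, and $1$ on the
triggers. From now on, $g_e$ denotes any rational within $\zeta$ of these
values. We specify the levels first and derive the weights from them.

\paragraph{The levels.}
The cell $X_{f,p}$ {\em fires} in round $k$ if $k=3\ell+p$ and $f_\ell=f$
for some step $\ell$. Its level is $1+\eps$ when it fires and 1 otherwise.
Exactly one X-cell fires in each round $k\geq0$ of the run. The cells
$Y_{\rm lo}$ and $Y_{\rm hi}$ have level~1.

Now let $f=(q,\pm)$, and let $g$ be the threshold of the trigger out of
$Y_{f,p}$. Write the round as $3\ell+p'-2$, with $p'\in\{0,1,2\}$. The cell
$Y_{f,p}$ is {\em armed} in that round if $q_\ell=q$ and $p'=p$. Its level
is
\begin{equation}\label{ylevel}
g\,\rho_q(\ell)^{\pm1}\ \ \text{if it is armed},\qquad
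(1-\eta)\,g\,\rho_q(\ell)^{\pm1}\ \ \text{otherwise},
\end{equation}
where the sign is that of $f$. With the same sign, the trigger has offset
$\pm\tau(q)\beta_0$, where $\beta_0=\eta/(100BH)$. All other offsets are
zero. If the machine halts, these formulas define the X-levels up to round
$K+2$ and the Y-levels up to round $K$. The Y-levels of round $K+1$ are
given below. Since $\omega-1<\eta/50$, all the values $x_j,\tilde x_j$
defined so far for Y-cells lie within $2\eta$ of~1.

\paragraph{The loads of the X-cells.}
An X-cell fires at most once in any three consecutive rounds, so in round
$k$ it is in one of four situations. With $\eps'=\eps/(1-\lambda)$, rule~2
demands the following loads.
$$
\renewcommand{\arraystretch}{1.9}
\begin{array}{l|c|c|l}
 & x(k-1),\,x(k),\,x(k+1) & \tilde x(k) & \text{load}\\ \hline
\text{idle} & 1,\ 1,\ 1 & 1 & 1\\
\text{primed} & 1,\ 1,\ 1+\eps & 1 &
 d_1=\dfrac{1-\lambda}{1-\lambda-\lambda\eps'}\\
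\text{firing} & 1,\ 1+\eps,\ 1 & 1+\eps' &
 d_2=\dfrac{1-\lambda-\lambda\eps}{1-\lambda+(1+\lambda^2)\eps'}\\
\text{spent} & 1+\eps,\ 1,\ 1 & 1-\lambda\eps' &
 d_3=\dfrac{1-\lambda+\eps}{1-\lambda-\lambda\eps'}
\end{array}
$$
We give the cell the bias $d_2$. Its arcs from $Y_{\rm lo}$ and
$Y_{\rm hi}$ get the weights $1-d_2$ and $d_3-1$, and its trigger gets the
weight $d_1-1$. All three weights lie in $[\lambda\eps,2\eps]$.

The first two arcs have gap $g_e\tilde x(k)-1$. By the table, the arc from
$Y_{\rm lo}$ is open exactly when the cell is firing, and the arc from
$Y_{\rm hi}$ is closed exactly when the cell is spent. Their gaps are at
least $\lambda\eps/4$ in absolute value. Rule~2 will follow once we show
that the trigger is closed exactly when the cell is primed.

Let the cell be $X_{f,p}$, with $f=(q,\pm)$. If $Y_{f,p}$ is not armed in
round $k-1$, then the cell is not primed. The gap of the trigger is then at
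least
$$
g\bigl(1-\lambda\eps'-(1-\eta)\omega\bigr)-\beta_0\geq\eta/2 .
$$
If $Y_{f,p}$ is armed, then $k+1=3\ell+p$ and $q_\ell=q$. The cell does not
fire in round $k-1$ or $k$, so $\tilde x(k)=1$ and the gap is
$$
g\bigl(1-\rho_q(\ell)^{\pm1}\bigr)\mp\tau(q)\beta_0\lambda^{k+1}.
$$
By~(\ref{separation}) and $\lambda\leq L^{-2}$, the first term is either
zero or at least twice the second in absolute value. So the gap is negative
exactly when $\rho_q(\ell)^{\pm1}>1$, or when $\rho_q(\ell)=1$ and
$\tau(q)$ is the sign of $f$. This is the condition $f_\ell=f$, which says
that the cell is primed. In all cases the gap is at least
$\beta_0\lambda^{k+1}$ in absolute value.

\paragraph{The loads of the Y-cells.}
Let $j$ be a Y-cell and $i=X_{f,p}$, where $f$ leads from $q$ to a
nonhalting state $q'$. Suppose that $i$ fires in round $k=3\ell+p$. The
levels of $j$ in rounds $k-1,k,k+1$ refer only to steps $\ell$ and
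$\ell+1$. We know that $q_\ell=q$ and $q_{\ell+1}=q'$, and $q'$ determines
the factor by which each register changes between these two steps.
By~(\ref{ylevel}), the ratios of the three levels depend only on $i$ and
$j$. They do not depend on the input, the round, or the thresholds.

Let $D_{ij}$ be the load that rule~2 demands for these ratios. It can be
evaluated by setting $g$ and the registers in step $\ell$ to 1, so it is
defined even if $i$ never fires. It satisfies $|D_{ij}-1|\leq10\eta$. If
$f$ enters the halting state, we put $D_{ij}=1-\eps$ instead. We define
$$
w_{(i,j)}=1+\eps-D_{ij}\in[0.9\,\eps,\,2\eps],
\qquad b_j=1+\eps-\sum_i w_{(i,j)} .
$$
The number $g_e\tilde x_j(k)$ is within $\eps/10$ of $1+\eps/2$. Hence the
arc from the firing cell $i$ is open, all other arcs into $j$ are closed,
and all their gaps are at least $\eps/4$ in absolute value. The load of $j$
is therefore $1+\eps-w_{(i,j)}=D_{ij}$. This proves rule~2 in every round
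if the machine runs forever, and in rounds $k<K$ if it halts.

In round $K$ the load is $1-\eps$, and we use rule~2 to define the next
level. It gives
$$
\lambda\tilde x_j(K+1)
=\tilde x_j(K)-\frac{x_j(K-1)-\lambda x_j(K)}{1-\eps}
\leq 1+2\eta-(1-3\eta)(1+\eps)\leq-\frac{\eps}{2}\, .
$$
Since $\eps/\lambda\geq10^{10}$ and
$x_j(K+1)=(1-\lambda)\tilde x_j(K+1)+\lambda x_j(K)$, we
obtain~(\ref{crash}).

All weights lie in $[\lambda\eps,2\eps]$ and $8B\sigma\leq\eps$, which
yields~(\ref{admissible}). Rule~1 is clear, and rule~3 holds with
$\gamma=\beta_0\lambda$. The margin, the offsets, and the levels up to
round 0 are determined by step $0$ of the machine.
\proofend

\subsection{The Flock at Rest}\label{rest}

A {\em cluster} is a group of birds that share a position and a velocity.
It stays together forever. Rule~(\ref{model}) is unchanged if all cluster
sizes are multiplied by the same factor. We may thus give the clusters
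positive rational {\em masses} and clear denominators at the end. The
{\em degree} of a cluster is the total mass within distance 1 of it, its
own included.

We write points as $(X,Y,Z)$. An {\em X-site} consists of two clusters of
equal mass at
$$
(\,\pm(h+\xi),\,b,\,c\,),\qquad\text{with velocities}\quad(\pm\nu,0,0).
$$
The {\em half-width} $h>0$ and the {\em center} $(0,b,c)$ are fixed. The
{\em displacement} $\xi$ and the scalar {\em velocity} $\nu$ vary with
time. The {\em rest position} is $\xi=0$, and the mass of the site means
the mass of one of its clusters. A {\em Y-site} is defined by exchanging the
first two coordinates. We use three relations between sites at rest.

\begin{itemize}
\item
Two sites are {\em neutral} if the four distances between their clusters
are all less than 1 or all greater than~1.
\item
Two sites of the same type are {\em linked} if clusters of equal sign are
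at distance less than~1 and clusters of opposite sign are at distance
greater than~1.
\item
An X-site and a Y-site form a {\em switch} if both are centered on the
$Z$-axis and the four distances equal~1.
\end{itemize}
If the sites of a switch have half-widths $h,h'$ and displacements
$\xi,\xi'$, then the four squared distances all equal
\begin{equation}\label{length}
1+2(h\xi+h'\xi')+\xi^2+\xi'^2 .
\end{equation}
So the four contacts are either all present (the switch is {\em closed}) or
all absent (it is {\em open}).

\paragraph{The parts.}
Take the polling system of Lemma~\ref{program}. Give each cell one
additional {\em spare} arc, leading to a fictitious cell of its own. The
original arcs are called {\em real}. Fictitious cells are merely labels,
and ``cell'' alone will not refer to them. Fix the spare arc $e^*$ of some
Y-cell.

Each cell $i$ owns a site called its {\em head}. For each arc $e$ out of
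$i$, real or spare, it owns two more sites, the {\em relay} and the
{\em finger} of $e$. All these sites have the type of $i$. The fingers of
the arcs with a common endpoint form a {\em station}. There is one further
X-site, the {\em fuse}. Finally, there are single clusters of velocity zero,
which we call {\em ballast}.

Heads have mass $\mu=\sigma(1-\lambda)$, and the fuse has mass $\sigma$. The
relay and the finger of $e$ have masses $r_e$ and $m_e$, determined by
\begin{equation}\label{masses}
m_e=\frac{w_e}{2}\ \ \text{($e$ real)},\qquad
\frac{r_e}{1+r_e}=\frac{\lambda^2}{m_e}\ \ \text{(all $e$)},\qquad
\sum_{e\text{ out of }i}r_e=\sigma\ \ \text{(all $i$)}.
\end{equation}
By~(\ref{admissible}), a real arc has
$0<r_e=\sigma^4/(m_e-\sigma^4)\leq\sigma/(2B)$. Hence a spare arc has
$\sigma/2\leq r_e\leq\sigma$ and $0<m_e\leq4\sigma^3$. The clusters of all
the sites together weigh at most $0.1+(6B+2)\sigma<0.2$.

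\begin{lemma}\label{layout}
The sites and the ballast can be given rational rest positions within
distance $1.9$ of the origin so that the following hold.
\begin{itemize}
\item[(a)]
The relay of $e=(i,j)$ is linked to the finger of $e$ and to the head of
$i$. If $e$ is real, its finger forms a switch with the head of $j$. The
finger of $e^*$ forms a switch with the fuse. All other pairs of sites are
neutral.
\item[(b)]
The two clusters of a site other than the fuse are at distance less than
$1$, and so are any two clusters belonging to heads. Apart from their own
relays, the fingers of a station have the same clusters at distance less
than $1$.
\item[(c)]
Each head, each relay, and each station has its own ballast cluster, at
distance less than $1$ from its clusters and greater than $1$ from those of
all other sites.
\item[(d)]
The two rays traced by the fuse for $\xi\geq0$ are at distance greater than
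$1$ from each other, from the ballast, and from all other sites except the
finger of $e^*$.
\item[(e)]
The heads have a common half-width $\delta$. If $\delta_e$ is the
half-width of the finger of a real arc $e$, then the threshold of $e$ is
within $\zeta$ of
\begin{equation}\label{thresholds}
g_e=\frac{\delta\sigma m_e}{\delta_e\lambda^3}\ \
\text{if $e$ leaves an X-cell},\qquad
g_e=\frac{\delta\sigma m_e}{\delta_e\lambda^2}\ \
\text{if $e$ leaves a Y-cell}.
\end{equation}
\end{itemize}
\end{lemma}

\proof
Assign distinct rational heights $a_j\in[0,0.01]$ to the cells, including
the fictitious ones. Give the largest height, $a^*$, to the endpoint of
$e^*$. We let $\delta$ tend to $0$ through rationals for which
$c_0=\sqrt{1-\delta^2}$ is rational. We describe the sites of an X-cell
$i$; those of a Y-cell are obtained by exchanging $X$ and $Y$.

The head of $i$ rests at $(\pm\delta,0,a_i)$. Let $e=(i,j)$ be an arc. The
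points at distance 1 from both $(0,\pm\delta,a_j)$ form the circle $C_j$ of
radius $c_0$ about $(0,0,a_j)$ in the plane $Y=0$. We put the finger of $e$
on this circle, at
$$
\Bigl(\pm\delta_e,\ 0,\ a_j+\sqrt{c_0^2-\delta_e^2}\,\Bigr).
$$
Rational points are dense on $C_j$. We can therefore make these points
rational, with the $\delta_e>0$ pairwise distinct, with (e) satisfied, and
with $\delta_e=O(\delta)$.

Let $F$ be the cluster of this finger with $X>0$, and let $\Pi$ be the plane
containing $F$ and the axis $\{X=0,\,Z=a_j\}$ of $C_j$. We look for a point
$U$ such that
$$
U\in\Pi,\qquad \|U-F\|=1,\qquad \|U-(0,0,a_i)\|=c_0 .
$$
In the limit $\delta=0$, these three surfaces meet transversally at
$$
U_e=\Bigl(0,\ \sqrt{1-(1+a_j-a_i)^2/4},\ (1+a_i+a_j)/2\Bigr),
$$
so for small $\delta$ there is a solution $U$ tending to $U_e$. Its height
exceeds $a_j$, so it lies on the same side of the axis of $C_j$ as $F$
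within $\Pi$. This has two consequences. First, $F$ is the unique point of
$C_j$ nearest to $U$, so all the other finger clusters on $C_j$ are at
distance greater than 1 from $U$. Second, $X(U)>0$. The squared distances
from $U$ to $(\pm\delta,0,a_i)$ are $1\mp2\delta X(U)$, so the first is
less than 1 and the second greater. We move $U$ to a rational point at
distance less than 1 from $F$, by an amount less than $\delta$ and small
enough to preserve these strict inequalities. The relay of $e$ consists of
this point and its mirror image. It is linked to the head of $i$ and to the
finger of $e$, and it has no contact with the other fingers of that
station.

As $\delta\to0$, each site placed so far shrinks to a {\em limit point}.
This is $(0,0,a_i)$ for a head, $(0,0,a_j+1)$ for a station, and $U_e$ or
its image under $X\leftrightarrow Y$ for a relay. These points are
distinct. Two heads, two stations, or two relays of the same type have
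limit points within $0.1$ of each other. Relays of different types have
limit points more than $1.2$ apart. The unit sphere about $U_e$ meets the
$Z$-axis only at heights $a_i$ and $a_j+1$. The head of $i$ and the station
of $j$ are at limit distance 1 only if $i=j$. We have thus already dealt
with every pair at limit distance exactly~1. For small $\delta$, all other
pairs are neutral, and whether they are in contact depends only on their
limit points. This proves (b), as well as (a) apart from the fuse.

All limit points lie in the quadrant $X,Y\geq0$, and each has $X=0$ or
$Y=0$. For a limit point $V$ with $Y=0$, the point $V-(0,1,0)$ is at
distance 1 from $V$ and greater than 1 from all the others. For the
remaining limit points, use $V-(1,0,0)$. We place the ballast of $V$ at a
rational point within $0.01$ of this one, at distance less than 1 from $V$
and still greater than 1 from the others. This choice does not depend on
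$\delta$, and it gives (c) for small $\delta$, apart from the fuse.

Let the finger of $e^*$ rest at $(0,\pm\delta_{e^*},Z^*)$. We put the fuse
at $(\pm h,0,Z^*+c)$, where $h^2+c^2=1-\delta_{e^*}^2$. This circle
contains the rational point $(\delta,\,Z^*-a^*)$, so its rational points
are dense. We can thus take $(h,c)$ rational and tending to $(0.8,\,0.6)$.
In the limit, the rays of (d) are $\{|X|\geq0.8,\ Y=0,\ Z=a^*+1.6\}$. The
heads, the relays, and their ballast lie more than 1 below them. The
ballast of each station is at distance at least
$\sqrt{0.99^2+0.59^2}>1$ from them. The other stations are at distance
greater than 1 by the maximality of $a^*$. This proves (d) and completes
(a) and (c). The bound $1.9$ can be read off the coordinates.
\proofend

\paragraph{The ballast masses.}
The {\em default state} of a switch is open if its finger is an X-site, and
closed if its finger is a Y-site. By (c), we can choose the ballast masses
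so that the following hold.
\begin{equation}\label{degrees}
\begin{cases}
\ \text{Each relay has degree $1$.}\\
\ \text{The finger of $e$ has degree $1+r_e$ when its switch, if any,
is in the default state.}\\
\ \text{The head of $j$ has degree $b_j$ when all of its switches are open.}
\end{cases}
\end{equation}
A single mass serves a whole station because of (b). The masses are
positive because the sites weigh less than $0.2$ in all. Closing the switch
of a real arc $e=(i,j)$ adds $2m_e=w_e$ to the degree of the head of $j$.

Clearing denominators gives a number $n_0$ of birds that depends only on
${\mathcal M}$. If $n>n_0$, the surplus birds form one more ballast cluster
at $(0,-3/2,0)$. It is adjacent to the ballast of the heads and to no site.
The clusters outside the fuse form the {\em core}. By (a)--(c), the core is
connected even when all switches are open.

\subsection{The Flock in Motion}\label{motion}

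We use the numbers~(\ref{thresholds}) as thresholds. Fix an input, and take
the run provided by Lemma~\ref{program}. Define the offset of each spare
arc by requiring that
\begin{equation}\label{balance}
\sum_{e\text{ out of }i} r_e\beta_e=0\qquad\text{for every cell $i$.}
\end{equation}
A spare arc has the largest $r_e$ in its cell, so its offset is at most
$0.1$ in absolute value. We extend the definition~(\ref{tilde}) of $x_e$ to
spare arcs. Then $x_e(k)\in[0.8,1.2]$ wherever rule~1 applies.

Let $0<A\leq A_0\gamma$ be rational, where $A_0$ is a sufficiently small
positive rational. This constant, like those implicit in the $O(\cdot)$
notation below, depends only on ${\mathcal M}$. Put $\chi_i=1$ for an X-cell
and $\chi_i=-1$ for a Y-cell. For an arc $e$ out of $i$, define
\begin{equation}\label{PQR}
R_e(k)=\chi_iA\lambda^k x_e(k),\qquad
Q_e(k)=\frac{\lambda^2}{m_e}R_e(k),\qquad
P_i(k)=\chi_iA\sigma\lambda^k\,\tilde x_i(k+1).
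\end{equation}
The $k$-th {\em poll} of a cell takes place at time $2k$ for an X-cell and
at time $2k+1$ for a Y-cell. Writing $\Delta R(k)=R(k)-R(k-1)$, and
similarly for $P$ and $Q$, we intend the pairs (displacement, velocity) of
the sites of cell $i$ to follow this {\em schedule}:
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
 & \text{relay of $e$} & \text{finger of $e$} & \text{head}\\ \hline
\text{at poll $k$} & (R_e(k),\,\Delta R_e(k)) & (Q_e(k-1),\,0)
 & (P_i(k-1),\,0)\\
\text{one step later} & (R_e(k),\,0) & (Q_e(k),\,\Delta Q_e(k))
 & (P_i(k),\,\Delta P_i(k))
\end{array}
$$
The fuse is scheduled to have displacement $-A\theta^t$ and velocity
$A\theta^{t-1}(1-\theta)$ at time $t$, where
$\theta=\sigma/(\sigma+2m_{e^*})<1$.

We initialize the flock according to the schedule at $t=0$. This means the
first row with $k=0$ for the X-cells and the second row with $k=-1$ for the
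Y-cells. Only the levels of rounds $-2,-1,0$ are involved. The initial data
are therefore rational and computable from the input, and all initial
displacements and velocities are $O(A)$.

\begin{lemma}\label{equations}
At all times, the ballast has velocity zero and the sites keep their mirror
form. The displacements in the core are $O(A)$, and the only edges that can
change are those of the switches. A site $u$ of the core, of degree
$\deg_u(t)$, obeys
\begin{equation}\label{law}
\nu_u(t+1)=\frac1{\deg_u(t)}\sum_{u'\text{ linked to }u}
\mathrm{mass}(u')\,\nu_{u'}(t).
\end{equation}
The velocity of the fuse is multiplied by $\theta$ when its switch is closed
and is unchanged when it is open. The velocities in the core tend to $0$.
\end{lemma}

\proof
The distance inequalities in Lemma~\ref{layout} are strict. So there is a
constant $\xi_0>0$, smaller than every half-width, such that they all
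persist when $|\xi|\leq\xi_0$ in the core and $\xi\geq-\xi_0$ for the fuse.
Suppose that these bounds, the mirror form, and the immobility of the
ballast hold up to time $t$.

A site with both clusters adjacent to a given bird contributes zero to the
sum in~(\ref{model}). This covers neutral sites in contact, closed
switches, the sites seen by the ballast, and the bird's own site if it is
in the core. Only linked sites remain. Hence the ballast stays at rest. The
two clusters of a core site have equal degrees and receive opposite
velocities, given by~(\ref{law}). A cluster of the fuse sees only itself
and, if its switch is closed, both clusters of the finger of $e^*$. This
gives the factor $\theta$. The velocity of the fuse stays positive, so its
displacement is at least $-A$.

Each site of the core has been adjacent to motionless ballast up to time
$t$. The sum of its speeds so far is therefore at most $E(1)$, which is
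$O(A)$ by Fact~\ref{energy}. (The surplus birds affect no velocity and may
be left out of this estimate.) Its speed at time $t+1$ is $O(A)$ by
convexity. So its displacement at time $t+1$ is $O(A)$, uniformly in $t$.
This is less than $\xi_0$ if $A_0$ is small, and the induction is complete.
The speeds in the core are summable, so they tend to~$0$.
\proofend

\begin{lemma}\label{tracking}
If the run is infinite, the flock follows the schedule forever. If the run
crashes in round $K$, the flock follows the schedule up to time $2K+4$,
except for the heads of the Y-cells at that last time.
\end{lemma}

\proof
Assume that the flock is on schedule at time $t\in\{2k,2k+1\}$, where
$t\leq2K+3$ in case of a crash. We find the states of the switches and then
apply~(\ref{law}).

Let $e=(i,j)$ be a real arc. Let $Q$ be the displacement of its finger and
$P$ that of the head of $j$. By~(\ref{thresholds}) and~(\ref{PQR}),
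$$
\delta_eQ+\delta P=\frac{A\delta\sigma\lambda^{k-1}}{g_e}\ \Phi,
$$
where $\Phi$ is given by
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c}
 & t=2k & t=2k+1\\ \hline
\text{$i$ of type X} & \lambda^{-1}x_e(k-1)-g_e\tilde x_j(k)\ \geq\ 1
 & \Gamma_e(k)\\
\text{$i$ of type Y} & \Gamma_e(k)
 & \lambda g_e\tilde x_j(k+1)-x_e(k-1)\ \leq\ -1/2
\end{array}
$$
If $\Phi>0$, the switch is open by~(\ref{length}). This includes every case
that involves an exceptional level~(\ref{crash}). Otherwise
$\Phi\leq-\gamma\lambda^k$, by rule~3 or by the table. The linear term
of~(\ref{length}) is then at most $-\delta\sigma A\gamma\lambda^{2k-1}$,
while $P^2+Q^2=O(A^2\lambda^{2k})$. Since $A\leq A_0\gamma$, the switch is
closed. To summarize, the switch of $e$ is in its default state when $i$
polls, and it is in the state of the arc $e$ when $j$ polls.

The fuse and the finger of $e^*$ both have displacements in $[-\xi_0,0)$.
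Their switch is therefore closed, which is its default state, and the fuse
stays on schedule.

Consider a cell $i$ at its $k$-th poll. Its head and fingers have velocity
zero, so its relays stop. By~(\ref{masses}) and~(\ref{degrees}), the finger
of $e$ acquires the velocity
$$
\frac{r_e}{1+r_e}\,\Delta R_e(k)=\Delta Q_e(k).
$$
The head has degree $D_i(k)$. By~(\ref{masses}), (\ref{balance}), and
rule~2, it acquires the velocity
\begin{align*}
\frac1{D_i(k)}\sum_{e\text{ out of }i}r_e\,\Delta R_e(k)
&=-\chi_iA\sigma\lambda^{k-1}\,\frac{x_i(k-1)-\lambda x_i(k)}{D_i(k)}\\
&=-\chi_iA\sigma\lambda^{k-1}
\bigl(\tilde x_i(k)-\lambda\tilde x_i(k+1)\bigr)=\Delta P_i(k).
\end{align*}
Rule~2 is available here except for the Y-cells at time $2K+3$, which is
the exception in the statement.

Now consider a cell $i$ one step after its $k'$-th poll, with $k'\geq-1$.
Its relays have velocity zero. Its head and fingers therefore stop,
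whatever their degrees may be. Since $\mu\sigma=\lambda(1-\lambda)$,
definitions~(\ref{tilde}) and~(\ref{PQR}) give
$$
m_eQ_e(k')+\mu P_i(k')
=\chi_iA\lambda^{k'+1}
\bigl(\lambda x_e(k')+x_i(k'+1)-\lambda x_i(k')\bigr)=R_e(k'+1),
$$
and the same identity holds with $k'-1$ in place of $k'$. The relay of $e$
has degree 1, so it acquires the velocity
$m_e\Delta Q_e(k')+\mu\Delta P_i(k')=\Delta R_e(k'+1)$. Adding the new
velocities to the displacements puts the flock on schedule at time $t+1$.
\proofend

By this proof and Lemma~\ref{program}, the switches of the X-fingers are all
open at time $2k$, and at least one of them is closed at time $2k+1$. This
holds for every $k\geq0$, up to $K$ in case of a crash.

\paragraph{The case of an infinite run.}
The fuse remains attached to the core, so $G_t$ is always connected. By the
last remark, it changes at every step. All displacements are $O(A)$ and all
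velocities tend to $0$. This proves part (i) of Theorem~\ref{main}.

\paragraph{The case of a crash.}
We claim that the switches of all the real arcs are open from time
$t_1=2K+4$ on.

We start with the Y-cells. By~(\ref{crash}), $R_e(K+1)>0>R_e(K)$ for each of
their relays. All Y-sites thus have nonnegative velocity at time $2K+3$, and
by~(\ref{law}) they always will. Their displacements never decrease again.
For $t\geq t_1$, each Y-head and each Y-finger therefore has displacement
\begin{equation}\label{ybounds}
P\geq P_j(K)\geq100A\sigma\lambda^K,\qquad
Q\geq Q_e(K+1)\geq 99A\lambda^{K+3}/m_e .
\end{equation}

The X-cells are at poll $K+2$ at time $t_1$. Their heads and fingers have
positive displacement and zero velocity. Their relays have speed at most
$1.1A\lambda^{K+1}$. By~(\ref{law}), the relays continue to move in
alternation with the heads and fingers. Whatever the switches do, a head has
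degree at least $0.9$, and an X-finger has degree at least $1+r_e$. Suppose
that the relays have speed at most $S$ at some poll. Then each head next
moves by at most $\sigma S/0.9$, and the finger of $e$ by at most
$\lambda^2S/m_e$. At the following poll, the relays have speed at most
$(\lambda^2+\mu\sigma/0.9)S\leq S/2$. Summing the geometric series shows
that, for $t\geq t_1$, each X-head and each X-finger has displacement
\begin{equation}\label{xbounds}
P\geq-3A\sigma\lambda^{K+1},\qquad Q\geq-3A\lambda^{K+3}/m_e .
\end{equation}
Combining (\ref{thresholds}), (\ref{ybounds}), and (\ref{xbounds}), we find
that the switch of a real arc $e$ satisfies
$$
\delta_eQ+\delta P\geq
\begin{cases}
\, A\delta\sigma\lambda^K\,(100-3/g_e) &\text{if $e$ leaves an X-cell;}\\
\, A\delta\sigma\lambda^{K+1}\,(99/g_e-3) &\text{if $e$ leaves a Y-cell.}
\end{cases}
$$
Both bounds are positive, so~(\ref{length}) proves the claim.

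From time $t_1$ on, the finger of $e^*$ has displacement at least
$Q_{e^*}(K+1)>0$. If the switch of the fuse stayed closed forever, the
displacement of the fuse would be $-A\theta^t$, which tends to $0$. The
quantity~(\ref{length}) would then eventually exceed~1, a contradiction. So
the switch opens at some time. It never closes again, because neither of
its sites ever moves inward.

From then on the network is constant. Its components are the core, whose
velocities tend to $0$, and the two clusters of the fuse, which fly off with
opposite nonzero velocities. Since $G_{2K+1}\neq G_{2K}$, the settling time
is at least $2K+1=6T+1\geq T_0$. This proves part (ii). Finally, $A$ may be
taken as small as we wish, so the initial speeds can be made arbitrarily
small. The proof of Theorem~\ref{main} is complete.
\proofend

\begin{thebibliography}{99}
{\small

\bibitem{AW}
Ambainis, A., Watrous, J.
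{\em Two-way finite automata with quantum and classical states},
Theoretical Computer Science 287 (2002), 299--311.

\bibitem{chazEnergy}
Chazelle, B.
{\em The total $s$-energy of a multiagent system},
SIAM J. Control Optim. 49 (2011), 1680--1706; arXiv:1004.1447.

\bibitem{chazInfluence}
Chazelle, B.
{\em The dynamics of influence systems},
Proc. 53rd IEEE FOCS, 2012; arXiv:1204.3946.

\bibitem{chazFlock}
Chazelle, B.
{\em The convergence of bird flocking},
arXiv:0905.4241; J. ACM 61 (2014), 21:1--35.

\bibitem{chazSharp}
Chazelle, B.
{\em A sharp bound on the $s$-energy and its applications to averaging
systems}, arXiv:1802.01207, 2018.

\bibitem{CK22}
Chazelle, B., Karntikoon, K.
{\em Quick relaxation in collective motion}, arXiv:2207.00213, 2022.

\bibitem{CK24}
Chazelle, B., Karntikoon, K.
{\em The $s$-energy and its applications}, arXiv:2410.22341, 2024.

\bibitem{ChenLiu}
Chen, G., Liu, Z.
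{\em Flocking with general local interaction and large population},
arXiv:1912.10751, 2019.

\bibitem{CS}
Cucker, F., Smale, S.
{\em Emergent behavior in flocks},
IEEE Trans. Automatic Control 52 (2007), 852--862.

\bibitem{FLMR}
Fliess, M., L\'evine, J., Martin, P., Rouchon, P.
{\em Flatness and defect of non-linear systems: introductory theory and
examples}, Int. J. Control 61 (1995), 1327--1361.

\bibitem{HendrickxB}
Hendrickx, J.M., Blondel, V.D.
{\em Convergence of different linear and non-linear Vicsek models},
Proc. 17th MTNS, 2006, 1229--1240.

\bibitem{JLM}
Jadbabaie, A., Lin, J., Morse, A.S.
{\em Coordination of groups of mobile autonomous agents using nearest
neighbor rules}, IEEE Trans. Automatic Control 48 (2003), 988--1001.

\bibitem{KCG}
Koiran, P., Cosnard, M., Garzon, M.
{\em Computability with low-dimensional dynamical systems},
Theoretical Computer Science 132 (1994), 113--128.

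\bibitem{Minsky}
Minsky, M.
{\rm Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{Moore}
Moore, C.
{\em Unpredictability and undecidability in dynamical systems},
Physical Review Letters 64 (1990), 2354--2357.

\bibitem{Moreau}
Moreau, L.
{\em Stability of multiagent systems with time-dependent communication
links}, IEEE Trans. Automatic Control 50 (2005), 169--182.

\bibitem{OT}
Olshevsky, A., Tsitsiklis, J.N.
{\em Degree fluctuations and the convergence time of consensus algorithms},
IEEE Trans. Automatic Control 58 (2013), 2626--2631.

\bibitem{TangGuo}
Tang, G., Guo, L.
{\em Convergence of a class of multi-agent systems in probabilistic
framework}, J. Systems Science and Complexity 20 (2007), 173--197.

\bibitem{vicsek}
Vicsek, T., Czir\'ok, A., Ben-Jacob, E., Cohen, I., Shochet, O.
{\em Novel type of phase transition in a system of self-driven particles},
Physical Review Letters 75 (1995), 1226--1229.

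}
\end{thebibliography}
\end{document}
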